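\documentclass[11pt]{article}
\usepackage{palatino}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\wt}{{\sf wt}}
\newcommand{\poly}{\operatorname{poly}}
\renewcommand{\paragraph}[1]{\vspace*{0.3cm}\noindent{\it #1}: }

\begin{document}
\title{On Sublinear-Time Tucker Iterations for\\ Preprocessed Dense Tensors of High Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Tucker decomposition is commonly computed by the HOOI procedure, which spends most of its time on chains of tensor-times-matrix (TTM) products. The factor matrices change from one iteration to the next, but the tensor $\T$ does not. We show that on finite-precision data, an exact iteration can be asymptotically cheaper than reading $\T$.

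Let $\T$ be an $N$-dimensional integer tensor, and let the core lengths be bounded by a constant and smaller than the corresponding lengths of $\T$. After $\tO(|\T|)$ preprocessing, we compute all the TTM-chains exactly, for arbitrary integer factor matrices given online, in time $\tO(2^{-\delta N}|\T|)$. Here $\delta>0$ depends only on the bound on the core lengths, and $\tO$ hides a polynomial in $\log|\T|$ and the bit length. If the lengths of $\T$ are bounded as well, this time is $\tO(|\T|^{1-\delta'})$ with $\delta'>0$, and polynomial preprocessing brings it within a factor $\tO(|\T|^{\epsilon})$ of the size of the core. In contrast, for most $0/1$ tensors, every arithmetic circuit for the chains has size $\Omega(|\T|/\log|\T|)$, whatever has been precomputed. For fixed $N$ and long modes, we obtain a weaker, polylogarithmic saving below $|\T|$.

The main ingredient is a data structure of near-linear size that evaluates a multilinear integer polynomial in truly sublinear time. The algorithms are deterministic. The results are asymptotic, and $\delta$ is very small.
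\end{abstract}

\section{Introduction}
Data with three or more axes is naturally stored as a tensor. The Tucker decomposition \cite{tucker} approximates an $N$-dimensional tensor $\T$ by a small core, multiplied by one factor matrix along each mode. It is a standard tool for compressing and analyzing such data \cite{survey}.

The usual way of refining a decomposition is the HOOI (higher-order orthogonal iteration) procedure \cite{hooi}. For each mode $n$, an invocation multiplies $\T$ by the current factor matrices along all the other modes, and extracts a new factor matrix from the result. These $N$ products, called TTM-chains, account for most of the computational load. The procedure is invoked many times on the same tensor, and the input of each invocation depends on the output of the previous one.

Our goal is to understand how small the load of an invocation can be. Every chain depends on every element of $\T$, and so the number of elements $|\T|$ appears to be a floor. We show that, up to a logarithmic factor, it is a floor for arithmetic circuits, but that algorithms working on finite-precision numbers can go polynomially below it for tensors of high order.

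\subsection*{Prior Work}
\paragraph{Rearranging the products}
The TTMs of an invocation can be reordered and shared. Austin et al.\ \cite{austin} studied the effect of ordering the modes. Chakaravarthy et al.\ \cite{source} gave an $O(4^N)$ algorithm for finding the arrangement (the TTM-tree) of least load, together with optimal dynamic gridding schemes for the communication volume. Kaya and Robert \cite{kaya} proved that finding optimal dimension trees is NP-hard and gave an $O(3^N)$ algorithm. For the CP decomposition, Ma and Solomonik \cite{msdt} share products between consecutive iterations, which saves a factor below two. All these schemes multiply the full tensor by a matrix at least once per iteration.

\paragraph{Faster products}
A TTM is a rectangular matrix product. When the core lengths are a sufficiently small power of the tensor lengths, Coppersmith's algorithm \cite{copp} performs it in nearly $|\T|$ operations; see \cite{openai,thin} for recent work on such products. These algorithms are arithmetic circuits, and Proposition \ref{prop:circuit} applies to them.

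\paragraph{Approximate products}
Sketching \cite{malik} and pairwise perturbation \cite{pp} yield iterations that avoid the full tensor. They replace the chains by approximations. The error depends on the sketch size in the first case, and on how far the factors have moved in the second.

\subsection*{Our Contributions}
The implementation in \cite{source} has a \emph{planner}, which runs once, and an \emph{engine}, which runs in every invocation. Its planner sees only the dimensions. We let the planner see the elements of $\T$, and we take the elements of $\T$ and of the factor matrices to be $B$-bit integers (equivalently, fixed-point numbers). The engine must return the exact chains for arbitrary factor matrices. We assume nothing about the rank or the sparsity of $\T$, or about the convergence of the iterations.
\begin{itemize}
\item {\it Sublinear invocations after near-linear planning:} If the core lengths are bounded and every mode is compressed, the planner takes time $\tO(|\T|)$ and the engine takes time $\tO(2^{-\delta N}|\T|)$ (Theorem \ref{thm:main}). If the tensor lengths are also bounded, the chains of $t$ successive invocations cost $\tO(|\T|+t|\T|^{1-\delta'})$ in total. So the first $|\T|^{\delta'}$ invocations together take near-linear time.

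\item {\it Invocations at nearly the size of the output:} For bounded tensor lengths, polynomial-time planning makes the engine optimal up to a factor $\tO(|\T|^{\epsilon})$ (Theorem \ref{thm:output}).

\item {\it Fixed order:} For fixed $N$, tensor lengths between $L$ and $L^2$, core lengths at most $L^{c}$ and $B=O(\log L)$, planning in time $O(|\T|^{1+\epsilon})$ gives an engine with $O(|\T|(\log\log L/\log L)^{N-1})$ word operations (Theorem \ref{thm:fixed}). Here $c>0$ depends on $N$ and $\epsilon$.

\item {\it Multilinear polynomials:} A multilinear polynomial in $m$ variables with $B$-bit coefficients can be preprocessed in time $2^m\poly(m,B)$, and then evaluated at any $B$-bit point in time $2^{(1-\delta_0)m}\poly(m,B)$, for an absolute constant $\delta_0>0$ (Theorem \ref{thm:poly}).
\end{itemize}
As far as we know, these are the first exact algorithms for the chains of general dense tensors whose time per invocation is polynomially smaller than $|\T|$. The constants are far too poor for practical use.

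\subsection*{Related Work}
Kedlaya and Umans \cite{ku} preprocess polynomials for fast evaluation by repeated Chinese remaindering. Bhargava et al.\ \cite{bggku} extended fast multipoint evaluation to any number of variables, using Taylor expansions modulo prime powers. These near-linear bounds require the individual degrees to be large, and so they do not cover multilinear polynomials. Bj\"orklund, Kaski and Williams \cite{bkw} give evaluation data structures over finite fields, based on Kakeya sets.

We build on several earlier ideas. Lemma \ref{lem:height} uses the prime-power expansion of \cite{bggku}. Lemma \ref{lem:small} adapts the method by which Bj\"orklund, Husfeldt and Lyckberg \cite{bhl} compute permanents of moderate absolute value. If the two are combined directly, the first loses more than the second gains. The new step is to pick short projective representatives of the residues, which reverses this inequality.

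The identity in Lemma \ref{lem:scheme} is a trilinear aggregation in the style of \cite{pan,schonhage,lotti}; what we need from it is a bound on the sparsity of its linear forms. Splitting a Kronecker power into a sparse part and a small tabulated part follows Alman \cite{alman} and Alman and Vassilevska Williams \cite{avw}. Lemma \ref{lem:copp} is the construction of \cite{schonhage,copp}, pruned in the spirit of \cite{avw}, and we claim no novelty for it. The tables of Section \ref{sec:fixed} are a multi-mode form of those used by Williams \cite{williams} for matrix-vector products.

\section{Tucker Decomposition}
In this section, we fix the notation and the model, and state the results.

\subsection{Preliminaries}
\paragraph{Tensors and TTM}
The tensor $\T$ has size $L_1\times\cdots\times L_N$, with $N\ge2$ and all $L_n\ge2$, and $|\T|=\prod_nL_n$. For a matrix $\mathbf A$ with $L_n$ columns, the TTM $\T\times_n\mathbf A$ applies $\mathbf A$ to every mode-$n$ fiber. TTMs along distinct modes commute. For an $m$-dimensional tensor $\X$ and vectors $x_1,\dots,x_m$ of matching lengths, we write
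\[
\X(x_1,\dots,x_m)=\sum_{u}\X_u\,x_1(u_1)\cdots x_m(u_m),
\]
and call the computation of this number a \emph{query} to $\X$. We write $[a]=\{1,\dots,a\}$, and $\log$ has base two.

\paragraph{Primes}
We use three classical estimates (see \cite{rs}). For integers $x\ge2$, there are $O(x/\log x)$ primes $p\le x$, and
\begin{equation}\label{eq:primes}
\prod_{p\le x}p\ \ge\ 2^{x/2},\qquad \sum_{p\le x}\frac{\log p}{p+1}\ =\ \log x+O(1).
\end{equation}

\subsection{HOOI and the Cost Model}
The core $\G$ has size $K_1\times\cdots\times K_N$ with $1\le K_n\le L_n$, and the factor matrix $\F_n$ has size $L_n\times K_n$. The \emph{TTM component} of an invocation computes the $N$ chains
\[
\Z_n=\T\times_1\F_1^T\cdots\times_{n-1}\F_{n-1}^T\times_{n+1}\F_{n+1}^T\cdots\times_N\F_N^T .
\]
The new factor matrix for mode $n$ consists of the $K_n$ leading left singular vectors of the mode-$n$ unfolding of $\Z_n$. As in \cite{source}, we study the TTM component; the singular vector computations involve only the small tensors $\Z_n$.

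All elements of $\T$ and of the $\F_n$ are integers of absolute value below $2^B$. Fixed-point data is reduced to this case by scaling. The planner receives $\T$, the core lengths and $B$. The engine then receives the factor matrices and must output the chains exactly. Both are deterministic random-access programs. Except in Theorem \ref{thm:fixed}, we count bit operations, and $\tO(\cdot)$ hides a factor polynomial in $B$ and $\log|\T|$. Hidden constants may depend on the parameters that a statement fixes.

Our engines compute each chain separately. They therefore apply equally to the variant of HOOI that uses each new factor matrix as soon as it is available.

\subsection{Results}
\begin{theorem}\label{thm:main}
For every $K\ge1$ there is $\delta>0$ such that the following holds. If $K_n\le K$ and $K_n<L_n$ for all $n$, the TTM component has a planner with running time $\tO(|\T|)$ and an engine with running time $\tO(2^{-\delta N}|\T|)$. In particular, if also $L_n\le L$ for all $n$, the engine takes time $\tO(|\T|^{1-\delta/\log L})$.
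\end{theorem}

\begin{theorem}\label{thm:output}
For every $L\ge2$ and $\epsilon>0$ there is $C$ such that the following holds. If $L_n\le L$ for all $n$, the TTM component has a planner with running time $\tO(|\T|^C)$ and an engine with running time $\tO(|\G|\cdot|\T|^{\epsilon})$.
\end{theorem}

Each $\Z_n$ has at least $|\G|$ elements, so the factor $|\G|$ is necessary.

\begin{theorem}\label{thm:fixed}
For every $N\ge2$ and $\epsilon>0$ there is $c>0$ such that the following holds as $L\to\infty$. Suppose that $L\le L_n\le L^2$ and $K_n\le L^c$ for all $n$, and that $B=O(\log L)$. On a machine with words of $\Theta(\log L)$ bits, the TTM component has a planner with $O(|\T|^{1+\epsilon})$ operations and an engine with $O\big(|\T|(\log\log L/\log L)^{N-1}\big)$ operations.
\end{theorem}

The polynomial savings cannot be obtained from a better TTM-tree or a faster matrix multiplication algorithm. By an \emph{arithmetic circuit} we mean a sequence of binary gates $+,-,\times$, whose operands are elements of the factor matrices, earlier gates, or complex constants. The circuit and its constants may depend on $\T$ in any way. The following is a standard counting argument.

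\begin{proposition}\label{prop:circuit}
There is $c>0$ such that, for every shape with $|\T|$ sufficiently large, all but a $2^{-|\T|/2}$ fraction of the $0/1$ tensors require arithmetic circuits with at least $c|\T|/\log|\T|$ gates for the TTM component.
\end{proposition}
\begin{proof}
Let $n$ be a shortest mode, so that $L_n\le\sqrt{|\T|}$. Set all columns of the factor matrices, except the first ones, to zero. At most $|\T|$ inputs remain, and $\Z_n$ contains $L_n$ forms of degree $N-1$ whose coefficients are the elements of $\T$.

The \emph{wiring} of a circuit is its description, including the choice of these $L_n$ outputs, with the constants left blank. For $s\le|\T|$, there are $|\T|^{O(s+\sqrt{|\T|})}$ wirings with at most $s$ gates. Fix one, and regard the constant operands and the constant terms of the gates as at most $3s$ parameters. For $e\ge1$, induction on $i$ shows that every coefficient of degree $e$ in the $i$th gate is a polynomial of degree at most $ei$ in the parameters, determined by the wiring. Thus the elements of $\T$ are values of $|\T|$ fixed polynomials of degree at most $Ns$.

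A sequence of $t$ polynomials of degree at most $d$ in $v$ variables has at most $\binom{td+v}{v}\le(td+1)^v$ zero patterns \cite{rbg}. A $0/1$ tensor is determined by its zero pattern. Hence at most $|\T|^{O(s+\sqrt{|\T|})}$ such tensors have circuits with at most $s$ gates. For $s=c|\T|/\log|\T|$ and small $c$, this is at most $2^{|\T|/2}$.
\end{proof}

\section{Computational Load for Vectors}\label{sec:vectors}
We begin with a tensor $\X$ of size $2\times\cdots\times2$, having $m$ modes. A query $x=(x_1,\dots,x_m)$ consists of vectors in $\ZZ^2$, and its \emph{height} is the largest absolute value of a coordinate. Taking $x_i=(1,z_i)$ evaluates the multilinear polynomial with coefficients $\X$ at the point $z$.

The algorithm has two parts. The first reduces any query to queries of height at most a constant $H$, and increases the exponent of the running time by at most $2mH^{-9/5}$. The second answers these queries, and decreases the exponent by $mH^{-5/3}/18$. For large $H$, the gain exceeds the loss. In both parts we assume that $|\X_u|\le2^m$ for all $u$, so that
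\begin{equation}\label{eq:size}
|\X(x)|\le(4H)^m\quad\text{for every query of height at most }H.
\end{equation}
Section \ref{sec:ds} removes this assumption.

\subsection{Reducing the Height}
\begin{lemma}\label{lem:height}
For every sufficiently large integer $H$ and all $m\ge1$, a query of height at most $H^2$ reduces to at most $H^2\cdot2^{mH^{-9/5}}$ queries of height at most $H$ to the same tensor. The reduction takes $\poly(m,H)$ time per query generated.
\end{lemma}
\begin{proof}
Let $\gamma=8H^{-2}\log H$ and $k=\lfloor\gamma m\rfloor+1$. By \eqref{eq:primes} and \eqref{eq:size},
\[
\prod_{p\le H^2}p^k\ \ge\ 2^{\gamma mH^2/2}\ =\ H^{4m}\ >\ 2(4H^2)^m\ \ge\ 2|\X(x)|.
\]
By the Chinese remainder theorem, it suffices to compute $\X(x)$ modulo $p^k$ for each prime $p\le H^2$.

Fix $p$ and a mode $i$. The set $\{0,\dots,\lfloor\sqrt p\rfloor\}^2$ has more than $p$ vectors, so the map $r\mapsto\det(x_i,r)\bmod p$ takes the same value on two of them (this is Thue's lemma). Let $r_i$ be their difference. It is nonzero modulo $p$, its coordinates have absolute value at most $\sqrt p\le H$, and $\det(x_i,r_i)\equiv0\pmod p$. Therefore $x_i$ is a multiple of $r_i$ modulo $p$, and we can find integers $\lambda_i,\alpha_i,\beta_i$ with $0\le\lambda_i<p$ and
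\[
x_i=\lambda_ir_i+p\,\alpha_ie_1+p\,\beta_ie_2,
\]
where $e_1,e_2$ are the unit vectors.

Expand $\X(x)$ by multilinearity. Each term is a known integer times a query of height at most $H$. A term that selects one of the last two summands in $s$ modes is divisible by $p^s$. So modulo $p^k$ we need only the terms with $s\le\gamma m$. Their number is
\[
\sum_{s\le\gamma m}\binom ms2^s\ \le\ (2e/\gamma)^{\gamma m}\ =\ 2^{O(mH^{-2}\log^2H)}\ \le\ 2^{mH^{-9/5}}
\]
for large $H$. There are at most $H^2$ primes.
\end{proof}

\subsection{Queries of Small Height}
For a $2\times2$ integer matrix $V$ with columns $v_1,v_2$, let $\X^V$ be the tensor with elements $\X^V_u=\X(v_{u_1},\dots,v_{u_m})$. It has the same size as $\X$, and is obtained from $\X$ by $m$ TTMs.

\begin{lemma}\label{lem:small}
Let $H$ be a sufficiently large constant and $P=\lfloor H^{5/3}\rfloor$. Suppose that $\X^V$ is stored for the $P^4$ matrices $V$ with entries in $\{0,\dots,P-1\}$. Then a query of height at most $H$ can be answered in time $2^{m-mH^{-5/3}/18}\poly(m)$.
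\end{lemma}
\begin{proof}
Fix a prime $p\le P$, and let $m_p=\lceil2m/(p+1)\rceil$ and $k_p=\lceil m_p/3\rceil$. We compute $\X(x)$ modulo $p^{k_p}$.

The plane $\mathbb F_p^2$ is the union of $p+1$ lines through the origin. Assign each mode $i$ to a line containing $x_i\bmod p$. The two most popular lines receive at least $m_p$ modes; let $I$ be a set of exactly $m_p$ of these modes. Let $v_1,v_2\in\{0,\dots,p-1\}^2$ span the two lines, and for $i\in I$ let $c_i\in\{1,2\}$ indicate the line of mode $i$.

The matrix $V=(v_1\ v_2)$ is invertible modulo $p$, and hence modulo $p^{k_p}$. Solve $Vy_i\equiv x_i\pmod{p^{k_p}}$ for every mode $i$. Then
\[
\X(x)\equiv\sum_{u\in\{1,2\}^m}\X^V_u\,y_1(u_1)\cdots y_m(u_m)\pmod{p^{k_p}}.
\]
If $i\in I$ and $u_i\ne c_i$, then $p$ divides $y_i(u_i)$. So we need only the indices $u$ that differ from $c$ in fewer than $m_p/3$ positions of $I$. These can be listed in $\poly(m)$ time each. By Hoeffding's inequality, their fraction among all $2^m$ indices is at most
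\[
e^{-m_p/18}\ \le\ e^{-m/(9(P+1))}\ \le\ 2^{-mH^{-5/3}/18}.
\]

It remains to check that the residues determine the answer. By \eqref{eq:primes},
\[
\log\prod_{p\le P}p^{k_p}\ \ge\ \frac{2m}3\sum_{p\le P}\frac{\log p}{p+1}\ \ge\ m\Big(\frac{10}9\log H-O(1)\Big).
\]
For large $H$ and all $m\ge1$, this exceeds $1+m\log(4H)$. By \eqref{eq:size}, Chinese remaindering recovers $\X(x)$.
\end{proof}

\subsection{Algorithm and Running Time Analysis}\label{sec:ds}
\begin{theorem}\label{thm:poly}
Let $\X$ be a $2\times\cdots\times2$ tensor with $m$ modes, and let the tensor and the queries consist of $B$-bit integers. Up to factors $\poly(m,B)$, the following bounds can be achieved.
\begin{enumerate}
\item[(a)] Preprocessing time $2^m$ and query time $2^{(1-\delta_0)m}$, for an absolute constant $\delta_0\in(0,1)$.
\item[(b)] Preprocessing time $2^{Cm}$ and query time $2^{\epsilon m}$, for every $\epsilon>0$ and some $C=C(\epsilon)$.
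\end{enumerate}
\end{theorem}
\begin{proof}
Let $Q=2(m+1)(B+1)+2$. If $Q>2^m$, direct evaluation takes $\poly(m,B)$ time. Assume therefore that $Q\le2^m$. Since $|\X(x)|<2^{(m+1)(B+1)}$, by \eqref{eq:primes} it suffices to find $\X(x)$ modulo each prime $q\le Q$. For each $q$, we keep a separate structure for the integer tensor $\X\bmod q$, whose elements lie in $[0,2^m]$. We query it with $x\bmod q$, which has height below $Q$.

Let $H$ be a large constant, and let $d\ge0$ be the least integer with $H^{2^d}\ge Q$. Then $H^{2^d}\le\max(H,Q^2)$. Apply Lemma \ref{lem:height} recursively with the parameters $H^{2^{d-1}},\dots,H^2,H$. This produces at most
\begin{equation}\label{eq:count}
\prod_{i=0}^{d-1}H^{2^{i+1}}\,2^{mH^{-(9/5)2^i}}\ \le\ Q^4\cdot2^{2mH^{-9/5}}
\end{equation}
queries of height at most $H$, with $\poly(m,B)$ overhead for each.

For (a), answer these queries by Lemma \ref{lem:small}. For each $q$, the preprocessing builds a constant number of tensors $\X^V$, in time $2^m\poly(m)$. The query bound holds with $\delta_0=H^{-5/3}/18-2H^{-9/5}$, which is positive for large $H$.

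For (b), choose $H$ so that also $2H^{-9/5}\le\epsilon$. For each $q$, tabulate the answers to all $(2H+1)^{2m}$ queries of height at most $H$. The query bound is then \eqref{eq:count}.
\end{proof}

\begin{corollary}\label{cor:tile}
There is an absolute constant $\rho\in(2/3,1)$ with the following property. An integer tensor $\X$ with $m$ modes, each of length at least two, can be preprocessed in time $|\X|$ so that each query takes time $\rho^m|\X|$. Both bounds hold up to factors $\poly(\log|\X|,B)$, where $B$ bounds the bit lengths in the tensor and the query.
\end{corollary}
\begin{proof}
Cut the index set of each mode into pairs and at most one singleton. This cuts $\X$ into pieces, and the answer to a query is the sum of the answers for the pieces. Apply Theorem \ref{thm:poly}(a) to each piece, along the modes in which it has length two. The total query time is a product over the modes. A mode of length $D$ contributes $\lfloor D/2\rfloor2^{1-\delta_0}+(D\bmod2)$, which is at most $\rho D$ for $\rho=(2^{1-\delta_0}+1)/3$.
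\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:output}]
The form $\T(z_1,\dots,z_N)$ is a multilinear polynomial in the $m=\sum_nL_n\le L\log|\T|$ coordinates of its arguments. Each element of $\Z_n$ is a value of this polynomial: $z_n$ is a unit vector, and the other arguments are columns of factor matrices. There are at most $NL|\G|$ such elements in all. Apply Theorem \ref{thm:poly}(b) with $\epsilon/L$ in place of $\epsilon$.
\end{proof}

\noindent{\bf Remarks:}
Taking $r_i=x_i\bmod p$ in Lemma \ref{lem:height} would allow only the primes up to $H$, and the loss in the exponent would exceed $m/H$. The method of Lemma \ref{lem:small} needs primes beyond $H$, and gains less than $m/H$. The short representatives make the primes up to $H^2$ available, and the exponent $5/3$ lies in the gap that this opens.

\section{Computational Load for General Cores}\label{sec:cores}
A chain has at least $|\G|$ elements, so making one query to $\T$ per element would lose much more than Corollary \ref{cor:tile} gains. Instead, we cut $\T$ into subtensors, called tiles, and reduce the chain to a small number of queries per tile. The reduction uses bilinear algorithms for matrix multiplication in which almost all the linear forms on the tensor side are sparse.

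\subsection{Sparse Bilinear Schemes}
A \emph{scheme} of format $(\kappa,\ell,M)$ is a finite family of integer matrices $(\phi_r,\psi_r,\omega_r)_{r\in R}$, with all $\psi_r\ne0$, such that
\[
AX=\sum_{r\in R}\langle\phi_r,A\rangle\,\langle\psi_r,X\rangle\,\omega_r
\]
for all $\kappa\times\ell$ matrices $A$ and all $\ell\times M$ matrices $X$. Here $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Comparing the coefficients of $X$ gives
\begin{equation}\label{eq:scheme}
\sum_{r\in R}\langle\phi_r,A\rangle\,\psi_r(l,\mu')\,\omega_r(k,\mu)=\begin{cases}A(k,l)&\text{if }\mu=\mu',\\0&\text{otherwise.}\end{cases}
\end{equation}
The \emph{weight} $\wt(r)\ge1$ is the number of nonzero entries of $\psi_r$.

\begin{lemma}\label{lem:scheme}
Let $0<\theta<1/4$ and $\epsilon>0$. For all sufficiently large $\ell$, all $\kappa\le\ell^{1-4\theta}$, and all $M$ sufficiently large in terms of $\ell$, $\theta$ and $\epsilon$, there is a scheme of format $(\kappa,\ell,M)$ with
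\[
\sum_{r\in R}\wt(r)^\theta\le(1+\epsilon)\,\ell M .
\]
\end{lemma}
\begin{proof}
Let $\nu=\lceil\ell^{1-2\theta}\rceil$. A \emph{letter} is a pair $(k,l)\in[\kappa]\times[\ell]$, and it is \emph{free} if $l<\ell$. A \emph{word} $w$ is a sequence of $\nu$ letters $w_t=(k_t,l_t)$. We first treat $M_0=\nu(\kappa(\ell-1))^{\nu-1}$ columns. Index them by the pairs $(t,c)$, where $t\in[\nu]$ and $c$ assigns a free letter to each position other than $t$.

For each position $t$ and word $w$, we define a linear form $x_t(w)$ in $X$. Let $w_{-t}$ be $w$ with position $t$ removed, and let $Z$ be the set of positions of $w_{-t}$ whose letters are not free. If $Z$ is empty, $x_t(w)$ is the entry of $X$ in row $l_t$ and column $(t,w_{-t})$. Otherwise, $x_t(w)=(-1)^{|Z|}\sum_{w'}x_t(w')$, where $w'$ ranges over the words obtained from $w$ by replacing each $l_s$, $s\in Z$, with a value below $\ell$. Three properties follow:
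\begin{enumerate}
\item[(i)] $x_t(w)$ does not depend on $k_t$;
\item[(ii)] for $s\ne t$, the sum of $x_t(w)$ over $l_s\in[\ell]$, with everything else fixed, is zero;
\item[(iii)] $x_t(w)$ involves $(\ell-1)^{|Z|}$ entries of $X$.
\end{enumerate}

For every word $w$, we have the identity
\[
\Big(\sum_tA(w_t)\Big)\Big(\sum_tx_t(w)\Big)-\sum_t\Big(\sum_{s\ne t}A(w_s)\Big)x_t(w)\ =\ \sum_tA(w_t)\,x_t(w).
\]
Fix a column $(s,c)$ and a row $k$. Sum the identity over the $\ell$ words with $w_{-s}=c$ and $k_s=k$. On the right, the terms with $t\ne s$ vanish by (ii), and the term $t=s$ gives the entry of $AX$ in row $k$ and column $(s,c)$. Hence the products on the left form a scheme. There is one product of the first kind for each word. By (i), there is one product of the second kind for each triple $(t,l_t,w_{-t})$.

Let $\sigma=\kappa\big((\ell-1)+(\ell-1)^\theta\big)\le2\kappa\ell$. By (iii), the products of the second kind contribute $\nu\ell\sigma^{\nu-1}$ to $\sum_r\wt(r)^\theta$. A product of the first kind, for a word with $z$ letters that are not free, has weight at most $\nu(\ell-1)^z$. So these products contribute at most $\nu^\theta\sigma^\nu$. The total, divided by $\ell M_0$, is at most
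\[
\big(1+(\ell-1)^{\theta-1}\big)^{\nu-1}\big(1+2\kappa\nu^{\theta-1}\big)\ =\ 1+O(\ell^{-\theta}),
\]
because $\nu(\ell-1)^{\theta-1}=O(\ell^{-\theta})$ and $\kappa\nu^{\theta-1}\le\ell^{1-4\theta-(1-2\theta)(1-\theta)}\le\ell^{-\theta}$.

For general $M$, use $\lceil M/M_0\rceil$ copies of the scheme, set the surplus columns to zero, and discard the terms with $\psi_r=0$. This costs a further factor of at most $1+M_0/M$.
\end{proof}

\subsection{From Chains to Queries}\label{sec:compose}
Suppose that the index of $\T$ is written as $(d,l,\mu,j)$. Here $d,l,\mu$ are $m$-tuples with $d_i\in[D_i]$, $l_i\in[\ell_i]$ and $\mu_i\in[M_i]$, and $j\in[J]$. The \emph{tile} $\T_{l,\mu,j}$ is the $m$-dimensional tensor obtained by letting only $d$ vary. For each $i\in[m]$ and $e\in[D_i]$, let $A_i^{e}$ be a $\kappa_i\times\ell_i$ matrix. We wish to compute
\begin{equation}\label{eq:Y}
\Y(k,\mu,j)=\sum_{d,l}\T(d,l,\mu,j)\prod_{i=1}^mA_i^{d_i}(k_i,l_i).
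\end{equation}

For each $i$, take a scheme of format $(\kappa_i,\ell_i,M_i)$ with index set $R_i$. For a sequence $r\in R_1\times\cdots\times R_m$, define a tensor, $m$ vectors and a number by
\begin{align*}
\X_{r,j}&=\sum_{l,\mu}\Big(\prod_i\psi_{r_i}(l_i,\mu_i)\Big)\T_{l,\mu,j},\\
a_{i,r_i}&=\big(\langle\phi_{r_i},A_i^{e}\rangle\big)_{e\in[D_i]},\\
y(r,j)&=\X_{r,j}(a_{1,r_1},\dots,a_{m,r_m}).
\end{align*}
Applying \eqref{eq:scheme} once for each $i$ gives
\begin{equation}\label{eq:decode}
\Y(k,\mu,j)=\sum_ry(r,j)\prod_i\omega_{r_i}(k_i,\mu_i).
\end{equation}
The tensor $\X_{r,j}$ depends only on $\T$. It is a linear combination of $\wt(r):=\prod_i\wt(r_i)$ tiles.

\subsection{Proof of Theorem \ref{thm:main}}
\subsubsection*{Setup}
Let $L=2K+1$. Cut every mode longer than $L$ into segments with lengths between $K+1$ and $L$. This cuts $\T$ into blocks. Each chain of $\T$ is obtained by adding up the corresponding chains of the blocks, placed at the appropriate indices of the skipped mode. The claimed bounds are linear in the number of elements, so it suffices to treat one block. We may thus assume that $K_n<L_n\le L$ for all $n$. From here on, constants depend only on $K$.

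Let $\theta=1/(5L\ln L)$. Then $K_n/L_n\le e^{-1/L}\le L_n^{-5\theta}$ for all $n$. With $\rho$ as in Corollary \ref{cor:tile}, let $\tau=\rho^{-1/3}$, so that $1<\tau<2$. Define $\epsilon>0$ by $1+\epsilon=\tau^{\theta/2}$; note that $1+\epsilon\le\tau$.

We describe the computation of one chain $\Z_n$; the factor $N$ for all the chains is absorbed by $\tO$. From the modes other than $n$, form $m=\lfloor(N-1)/(1+c_1+c_2)\rfloor$ disjoint groups. Each group has one \emph{tile mode}, $c_1$ \emph{row modes} and $c_2$ \emph{column modes}, for constants $c_1,c_2$ chosen below. For group $i$, let $D_i$ be the length of the tile mode. Let $\ell_i$ and $M_i$ be the products of the lengths of the row modes and of the column modes, respectively. Let $\kappa_i$ be the product of the core lengths of the tile and row modes. Merge the remaining modes, including $n$, into the index $j\in[J]$.

We have $2^{c_1}\le\ell_i\le L^{c_1}$ and $\kappa_i\le L\,\ell_i^{1-5\theta}$. Choose $c_1$ so that $2^{c_1\theta}\ge L$ and $2^{c_1}$ is large enough for Lemma \ref{lem:scheme}. Then $\kappa_i\le\ell_i^{1-4\theta}$. Next choose $c_2$ so that $M_i\ge2^{c_2}$ is large enough for the same lemma. We obtain schemes of constant size with
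\begin{equation}\label{eq:moment}
|R_i|\ \le\ \sum_{r_i\in R_i}\wt(r_i)^\theta\ \le\ \tau^{\theta/2}\,\ell_iM_i .
\end{equation}
If $m=0$, then $N$ is bounded and the ordinary algorithm suffices. Otherwise $m=\Omega(N)$.

For group $i$, take the Kronecker product of the transposed factor matrices of the tile and row modes, and let $A_i^{e}$ be the block of its columns whose tile index is $e$. Then $\Y$ in \eqref{eq:Y} is $\T$ multiplied along all the tile and row modes. Write $D=\prod_iD_i\ge2^m$ and $E=\prod_i\ell_iM_i$, so that $|\T|=DEJ$. By \eqref{eq:moment}, there are at most $\tau^mE$ sequences $r$.

For a set $S$ of groups, call a partial sequence $(r_i)_{i\in S}$ \emph{heavy} if $\prod_{i\in S}\wt(r_i)\ge\tau^{|S|}$, and \emph{light} otherwise. By \eqref{eq:moment} and Markov's inequality, the number of heavy sequences on $S$ is at most
\begin{equation}\label{eq:heavy}
\tau^{-\theta|S|}\prod_{i\in S}\sum_{r_i\in R_i}\wt(r_i)^\theta\ \le\ \tau^{-\theta|S|/2}\prod_{i\in S}\ell_iM_i .
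\end{equation}

\subsubsection*{Planner}
The planner preprocesses every tile by Corollary \ref{cor:tile}, in total time $\tO(|\T|)$. It also stores $\X_{r,j}$ for every heavy full sequence $r$ and every $j$.

Computing $\X_{r,j}$ for all $r$ and discarding the light sequences would be too slow. We use the fact that every heavy $r$ has a cyclic rotation in which all prefixes are heavy. To see this, let $s_t=\sum_{i\le t}\log(\wt(r_i)/\tau)$, so that $s_m\ge0$. Choose $t\in\{0,\dots,m-1\}$ with $s_t$ minimum, and start at group $t+1$. Every prefix sum of the rotated sequence has the form $s_{t'}-s_t$ or $s_m+s_{t'}-s_t$ with $0\le t'<m$, and so it is nonnegative.

For each of the $m$ starting groups, the planner goes through the groups in cyclic order. At group $i$, it replaces the index pair $(l_i,\mu_i)$ by $r_i$, using the forms $\psi_{r_i}$, and keeps only the heavy prefixes. By \eqref{eq:heavy}, the array kept after each step has at most $|\T|$ elements. Each step takes a constant number of operations per element of the preceding array. By the fact above, every heavy sequence survives in at least one of the $m$ passes. With the prefixes held in search trees, the total time is $\tO(|\T|)$.

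\subsubsection*{Engine and Running Time Analysis}
The engine computes the $O(m)$ vectors $a_{i,r_i}$, whose entries have $O(B)$ bits. It then performs three steps, on integers of $\poly(N,B)$ bits.
\begin{enumerate}
\item For each light $r$ and each $j$, it obtains $y(r,j)$ from $\wt(r)<\tau^m$ queries to tiles. Up to the hidden factor, this takes time
\[
\tau^mE\cdot J\cdot\tau^m\cdot\rho^mD\ =\ \rho^{m/3}|\T|.
\]
\item For each heavy $r$ and each $j$, it evaluates $y(r,j)$ directly from the stored tensor $\X_{r,j}$, which has $D$ elements. By \eqref{eq:heavy}, this takes time $\tO(\tau^{-\theta m/2}|\T|)$.
\item It evaluates \eqref{eq:decode} one group at a time, and then obtains $\Z_n$ from $\Y$ by ordinary TTMs. Since $\kappa_i\le\ell_i$, every array in this step has at most $\tau^mEJ\le(\tau/2)^m|\T|$ elements. Each of the $O(N)$ stages takes a constant number of operations per element.
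\end{enumerate}
The numbers $\rho^{1/3}$, $\tau^{-\theta/2}$ and $\tau/2$ are constants below one, and $m=\Omega(N)$. Hence the engine takes time $\tO(2^{-\delta N}|\T|)$ for some $\delta>0$. The last sentence of the theorem follows because $|\T|\le L^N$ whenever all lengths are at most $L$. \qed

\section{Tensors of Fixed Order}\label{sec:fixed}
For fixed $N$, Theorem \ref{thm:main} gives no asymptotic gain. In this case we combine the reduction of Section \ref{sec:compose} with direct tabulation. The core lengths may now grow, so we need schemes of polynomial size. Their weights do not matter.

\begin{lemma}\label{lem:copp}
For every $\kappa$, one can construct in time $\poly(\kappa)$ a scheme of some format $(\kappa,\ell,M)$ with $\ell M\le(4\kappa)^{32}$ and $|R|\le2\ell M$, whose coefficients have absolute value at most $M$.
\end{lemma}
\begin{proof}
Take variables $\alpha_s,\beta_t,z_{st}$ for $s,t\in[3]$, a variable $z_*$, and variables $u_{st},v_{st}$ for $s,t\in[2]$. Put $u_{s3}=v_{3t}=0$, $u_{3t}=-u_{1t}-u_{2t}$ and $v_{s3}=-v_{s1}-v_{s2}$. Sch\"onhage's identity \cite{schonhage} reads
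\begin{multline*}
\sum_{s,t\in[3]}(\alpha_s+u_{st})(\beta_t+v_{st})(z_{st}+z_*)-\Big(\sum_s\alpha_s\Big)\Big(\sum_t\beta_t\Big)z_*\\
=z_*\sum_{s,t\in[2]}u_{st}v_{st}+\sum_{s,t\in[3]}z_{st}(\alpha_s+u_{st})(\beta_t+v_{st}).
\end{multline*}
We view it as a trilinear form. The variables $\alpha,u$ belong to $A$, the variables $z$ belong to $X$, and the variables $\beta,v$ mark the outputs.

Let $h\ge1$ be the least integer with $4^h\ge\kappa$, and take the tensor power of order $\nu=19h$. The variables are now words of length $\nu$. On the three sides, keep only the words with exactly $h$ letters of the kinds $u$, $z_*$ and $v$, respectively, and set the others to zero.

On the right, $z_*$ occurs only together with $u_{st}v_{st}$. So the special letters of the three sides occupy the same set $S$ of $h$ positions, and every other position contributes $\sum\alpha_s\beta_tz_{st}$. For each $S$ we obtain the product of a $4^h\times3^{18h}$ matrix and a $3^{18h}\times3^{18h}$ matrix, on its own variables. Use the same left matrix for all $S$. This gives a scheme with $\ell=3^{18h}$ and $M=\binom\nu h3^{18h}$, and $\ell M\le10^{19h}\le(4\kappa)^{32}$. The coefficients are at most $\binom\nu h$ in absolute value.

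On the left, a product that selects the last of the ten terms in more than $h$ positions has become zero. The number of remaining products is at most $\sum_{i\le h}\binom\nu i9^{\nu-i}$. The last summand is $\ell M$. For $i\le h$, the ratio of summand $i-1$ to summand $i$ is $9i/(\nu-i+1)<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Fix the chain $\Z_n$, and let $m=N-1$ and $\kappa=\max_iK_i$. Use the scheme of Lemma \ref{lem:copp} for each of the $m$ modes other than $n$. Let $\eta>0$ be small in terms of $N$ and $\epsilon$, and choose $c$ so that $\ell M\le L^\eta$ for large $L$.

Write the index of each mode $i\ne n$ as $(d_i,l_i)\in[D_i]\times[\ell]$, and the index of mode $n$ as $(\mu,j)\in[M]^m\times[J]$, padding with zeros as needed. Pad $\F_i^T$ to $\kappa$ rows, and let $A_i^{e}$ be its columns with $d_i=e$. Then $\Y$ in \eqref{eq:Y} is the padded $\Z_n$. All the numbers in Section \ref{sec:compose} have $O(\log L)$ bits. So each $y(r,j)$ is determined by its residues modulo the primes $q\le Q$, for some $Q=\Theta(\log L)$. Let
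\[
g=\Big\lfloor\frac{\epsilon\log L}{m\log Q}\Big\rfloor=\Theta\Big(\frac{\log L}{\log\log L}\Big),
\]
and pad further so that $g$ divides every $D_i$. The padded tensor has $O(|\T|)$ elements, and $J\ge\sqrt L$. Since $|R|\le2\ell M$, the tensors $\X_{r,j}$ also have $O(|\T|)$ elements in total. The planner computes them in time $|\T|L^{O(\eta)}$.

For each $r$, cut the range of $d$ into cubes of side $g$. There are $O(|\T|/(g^mJ))$ pairs consisting of a sequence and a cube. The contribution of a cube to the vector $(y(r,j))_{j\in[J]}$, modulo $q$, is determined by $gm$ entries of the vectors $a_{i,r_i}$, modulo $q$. For each pair and each prime, the planner tabulates this contribution for all the $q^{gm}\le L^\epsilon$ possible values. It packs the residues into chunks of at most $\frac12\log L$ bits. For each prime, it also builds a table with at most $L$ entries for adding two chunks modulo $q$. The planning time is $O(|\T|^{1+\epsilon})$.

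For each pair and each prime, the engine forms an address in $O(gm)$ operations, and adds the stored vector to an accumulator for $(r,q)$ in $O(J\log Q/\log L)$ operations. There are $O(Q/\log Q)$ primes, so each pair costs $O(J)$, and the total is $O(|\T|/g^m)$.

The remaining work is of lower order. Computing the vectors $a_{i,r_i}$ takes $\sum_iL_i\cdot L^{O(\eta)}$ operations. There are $O(|\T|/\prod_iD_i)$ values $y(r,j)$. Recovering them from their residues and applying \eqref{eq:decode} takes $L^{O(\eta)}$ operations per value. Both amounts are at most $|\T|L^{-1+O(\eta)}$.
\end{proof}

\noindent{\bf Remarks:}
A polynomial saving for fixed $N$ faces a known obstacle. The OuMv$_N$ hypothesis of Jin and Xu \cite{jinxu} asserts that answering $L$ online Boolean queries to a $0/1$ tensor with $N$ modes of length $L$ takes total time $L^{N+1-o(1)}$. One chain with all $K_n=1$, followed by an inner product, answers such a query. So a planner with time $O(L^{N+1-\epsilon})$ and an engine with time $O(L^{N-\epsilon})$ would refute the hypothesis.

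\section{Distributed Implementation}
Theorem \ref{thm:main} fits the distributed setup of \cite{austin,source}. There, $\T$ is divided into blocks by a processor grid $q_1\times\cdots\times q_N$ with $q_n\le K_n$, and every processor holds the factor matrices. Assume the hypotheses of the theorem, and suppose that $N\ge4$ and $q_n=1$ for at least half of the modes.

Fixing the indices along the divided modes leaves a subtensor that lies on a single processor. That processor runs the planner and the engine on the subtensor. This yields, for every $n$, the product of $\T$ along all the undivided modes other than $n$; when $n$ is divided, one further local TTM is needed. No communication occurs, and each processor spends time $\tO(2^{-\delta N/2})$ times the size of its block per invocation.

The resulting tensors have $\tO(2^{-\delta N/2}|\T|)$ elements. The remaining TTMs can be performed under any of the dynamic grid schemes of \cite{source}. Each of these TTMs, and each regridding, has load and volume at most $K$ times the size of its input. Hence the total load and the total communication volume of the TTM component are both $\tO(2^{-\delta N/2}|\T|)$.

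\section{Conclusions}
We studied the TTM component of HOOI when the tensor can be preprocessed and the data has finite precision. For tensors of high order with bounded, compressed modes, near-linear planning makes every invocation polynomially cheaper than reading the tensor, and polynomial planning makes it nearly as cheap as writing the output. For most $0/1$ tensors, arithmetic circuits achieve no polynomial saving at all.

Several questions remain. Our exponent $\delta$ is tiny, and we do not know its best value even for multilinear polynomials. We also do not know whether near-linear planning can be combined with an engine whose time is close to $|\G|$. Finally, for the small orders that are common in applications, we go below $|\T|$ by only a polylogarithmic factor, and a practical algorithm of this kind remains to be found.

\begin{thebibliography}{99}
\bibitem{alman} J. Alman. Kronecker products, low-depth circuits, and matrix rigidity. In \emph{STOC}, 2021. arXiv:2102.11992.
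\bibitem{avw} J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
\bibitem{austin} W. Austin, G. Ballard and T. G. Kolda. Parallel tensor compression for large-scale scientific data. In \emph{IPDPS}, 2016.
\bibitem{bggku} V. Bhargava, S. Ghosh, Z. Guo, M. Kumar and C. Umans. Fast multivariate multipoint evaluation over all finite fields. In \emph{FOCS}, 2022.
\bibitem{bhl} A. Bj\"orklund, T. Husfeldt and I. Lyckberg. Computing the permanent modulo a prime power. \emph{Information Processing Letters}, 125, 2017.
\bibitem{bkw} A. Bj\"orklund, P. Kaski and R. Williams. Generalized Kakeya sets for polynomial evaluation and faster computation of fermionants. \emph{Algorithmica}, 81, 2019.
\bibitem{source} V. T. Chakaravarthy, J. W. Choi, D. J. Joseph, X. Liu, P. Murali, Y. Sabharwal and D. Sreedhar. On optimizing distributed Tucker decomposition for dense tensors. In \emph{IPDPS}, 2017. arXiv:1707.05594.
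\bibitem{copp} D. Coppersmith. Rapid multiplication of rectangular matrices. \emph{SIAM J. Comput.}, 11(3), 1982.
\bibitem{hooi} L. De Lathauwer, B. De Moor and J. Vandewalle. On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors. \emph{SIAM J. Matrix Anal. Appl.}, 21(4), 2000.
\bibitem{jinxu} C. Jin and Y. Xu. Tight dynamic problem lower bounds from generalized BMM and OMv. In \emph{STOC}, 2022.
\bibitem{kaya} O. Kaya and Y. Robert. Computing dense tensor decompositions with optimal dimension trees. \emph{Algorithmica}, 81, 2019.
\bibitem{ku} K. S. Kedlaya and C. Umans. Fast polynomial factorization and modular composition. \emph{SIAM J. Comput.}, 40(6), 2011.
\bibitem{survey} T. G. Kolda and B. W. Bader. Tensor decompositions and applications. \emph{SIAM Review}, 51(3), 2009.
\bibitem{lotti} G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoretical Computer Science}, 23, 1983.
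\bibitem{msdt} L. Ma and E. Solomonik. Efficient parallel CP decomposition with pairwise perturbation and multi-sweep dimension tree. In \emph{IPDPS}, 2021. arXiv:2010.12056.
\bibitem{pp} L. Ma and E. Solomonik. Accelerating alternating least squares for tensor decomposition by pairwise perturbation. \emph{Numer. Linear Algebra Appl.}, 29(4), 2022.
\bibitem{malik} O. A. Malik and S. Becker. Low-rank Tucker decomposition of large tensors using TensorSketch. In \emph{NeurIPS}, 2018.
\bibitem{openai} OpenAI. Complex matrix multiplication below 2.258 and rectangular bounds. Preprint, 2026.
\bibitem{thin} Optimal bilinear complexity for thin rectangular matrix multiplication. arXiv:2612.07975, 2026.
\bibitem{pan} V. Ya. Pan. New fast algorithms for matrix operations. \emph{SIAM J. Comput.}, 9(2), 1980.
\bibitem{rbg} L. R\'onyai, L. Babai and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. \emph{J. Amer. Math. Soc.}, 14(3), 2001.
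\bibitem{rs} J. B. Rosser and L. Schoenfeld. Approximate formulas for some functions of prime numbers. \emph{Illinois J. Math.}, 6, 1962.
\bibitem{schonhage} A. Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.}, 10(3), 1981.
\bibitem{tucker} L. R. Tucker. Some mathematical notes on three-mode factor analysis. \emph{Psychometrika}, 31, 1966.
\bibitem{williams} R. Williams. Matrix-vector multiplication in sub-quadratic time (some preprocessing required). In \emph{SODA}, 2007.
\end{thebibliography}

\end{document}
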